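\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Interference in Twin Studies: the Exact Variance Bound\\ under Rate Conditions on the Nuisance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smith, Ogburn, McGue, Basu and Scharfstein proposed an estimator of main and spillover effects for a model in which a twin's outcome does not depend on the co-twin's covariates. They stated that it is efficient when one outcome regression and two propensity scores are estimated fast enough. This can fail when the twins' outcomes are correlated. For bounded outcomes and propensity scores bounded away from zero, we construct a doubly robust estimator from the same three regressions whose asymptotic variance is never larger, and can be smaller by an arbitrarily large factor. If the individual covariates are conditionally non-atomic and the nuisance rates are slower than $n^{-1/2}$, its variance is the exact local minimax risk among all estimators under those rate conditions. This risk can strictly exceed the semi-parametric information bound. The result holds for groups of any fixed size and, away from critical rates, for finite lists of further regressions. Assuming symmetry between twins does not lower the bound.
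\end{abstract}

\noindent\textbf{Keywords:} Double robustness; Local minimax risk; Semi-parametric efficiency; Spillover effect

\section{Introduction}

When one twin's exposure can affect the other's outcome, the natural targets of a twin study are average main effects and average spillover effects. Smith et al.\ \cite{Smith} estimate these in two models. Model 1 assumes only what is needed for identification. Model 2 also excludes any dependence of a twin's exposure and outcome on the co-twin's individual covariates, and takes the exposures to be conditionally independent. Their main result is a doubly robust estimator for Model 2, built from one outcome regression and two propensity scores. It is stated to be efficient when the errors of the outcome and propensity fits have product $o(n^{-1/2})$.

Their argument covers laws under which the two outcomes are conditionally independent. Model 2 allows correlated outcomes, however, and we show that their Model 2 estimator can then have larger variance than their Model 1 estimator. One might try to restore the result by substituting the correct efficient influence function. We show that this does not work either: under the stated rate conditions, the information bound is in general not attainable locally uniformly by any estimator.

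In this paper we find the smallest variance that those conditions do allow. We treat groups of any fixed size, with bounded outcomes and propensity scores bounded away from zero. The analyst holds fitted regressions of some functions of a member's outcome, and of some functions of the group's covariates, each with a stated error rate. Every pair of regressions, one of each kind, whose errors have product $o(n^{-1/2})$ supplies a space of control variates. Theorem \ref{thm:upper} gives an estimator that uses all of these optimally. Theorem \ref{thm:lower} shows that no estimator has smaller local minimax risk, provided that the covariates are conditionally non-atomic and the rates are neither parametric nor critical. For twins the same bound holds when the labels are assumed exchangeable, which answers, for this criterion, a question raised in \cite[Section 7]{Smith}. With the three regressions of \cite{Smith}, and conditional outcome correlations at most $\bar\rho$ in absolute value, the bound lies between $1-\bar\rho^2$ and $1$ times the variance of their Model 2 estimator. Both constants are sharp.

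Several lines of earlier work are relevant. For partial interference without the covariate exclusion, Liu et al.\ \cite{LiuDR} gave doubly robust estimators, and efficiency theory has been developed by Park and Kang \cite{ParkKang}, Qu et al.\ \cite{Qu} and Lee et al.\ \cite{Lee}. Borrowing a partner's residual to reduce variance goes back to seemingly unrelated regression \cite{Zellner}, and is used for clustered treatment effects in \cite{ParkKang2}. A second line studies influence functions under conditional independence restrictions. Phung and Shpitser \cite{Phung} describe the orthocomplement of the tangent space of Markov models, with an example that has the same pattern of exclusions as ours. Nabi et al.\ \cite{Nabi} use inverse-weighted products of residuals for nested Markov constraints, and Chang et al.\ \cite{Chang} compute projections for independences among covariates. Our control variates are residual products of this known kind. Our contribution is to determine exactly which of them can be exploited at given nuisance rates, and to attain the resulting variance.

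A third line judges estimators using only the error rates of the nuisance fits. This structure-agnostic formulation is due to Balakrishnan et al.\ \cite{BKW}; see also \cite{JinSyrgkanis,LMR}. The minimax results there concern rates. Here the rate is $n^{-1/2}$, and the issue is the constant in a restricted model. That information bounds need not be uniformly attainable was stressed by Robins and Ritov \cite{RobinsRitov}. Our lower bound uses random sign perturbations in the manner of \cite{Robins09}, and rests on the phenomenon that makes conditional independence hard to test \cite{ShahPeters}.

Section 2 describes the data and the effects. Section 3 gives the model, the existing estimators and the rate conditions. Section 4 presents the estimator and the lower bound. Section 5 quantifies the gain for twins, and Section 6 is a discussion. Proofs are in the appendices.

\section{Background}

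\subsection{Notation and data structure}

We observe $n$ independent and identically distributed groups of fixed size $m\ge2$. Twins are the case $m=2$. A group has shared covariates $C$ in a Euclidean space, individual covariates $X_1,\dots,X_m\in\mathbb{R}^d$, exposures $A=(A_1,\dots,A_m)\in\{0,1\}^m$, and outcomes $Y_1,\dots,Y_m$. The outcomes are bounded, and we scale them to lie in $[-1,1]$. Write $O$ for the data of one group, $X_{-j}$ for the individual covariates of the members other than $j$, and
\[
Z=(C,X_1,\dots,X_m),\qquad Z_j=(C,X_j),\qquad W=(A,Z),\qquad W_j=(A,Z_j).
\]
The joint propensity score is $e(a|Z)=P(A=a\mid Z)$. We write $\Pn$ for the sample average, $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm.

\subsection{Causal effects under within-group interference}

Let $Y_j(a)$ be the potential outcome of member $j$ when the group receives the exposures $a$. For known constants $c_j(a)$, our target is
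\[
\beta=\sum_{j=1}^m\sum_a c_j(a)\,E[Y_j(a)].
\]
For twins this includes $\beta^{a,b}=\frac12E[Y_1(a,b)+Y_2(b,a)]$, the mean outcome under own exposure $a$ and co-twin exposure $b$. It also includes contrasts such as the spillover effect $\beta^{0,0}-\beta^{0,1}$ and the main effect $\beta^{0,0}-\beta^{1,0}$.

\section{Identification and nuisance estimation when interference is present}

\subsection{The model}

We assume consistency, $Y_j=Y_j(A)$; no unmeasured confounding, $Y_j(a)\ind A\mid Z$; and the covariate exclusion $Y_j(a)\ind X_{-j}\mid Z_j$. Together with positivity, these give
\begin{equation}\label{eq:model}
Y_j\ind X_{-j}\mid W_j,\qquad j=1,\dots,m,
\end{equation}
and they identify $\beta$ as
\[
\beta(P)=E[M],\qquad M=\sum_{j}\sum_a c_j(a)\,\mu_j(a,Z_j),\qquad \mu_j(W_j)=E[Y_j\mid W_j].
\]
Conversely, every law satisfying \eqref{eq:model} and positivity arises in this way. To see this, given $Z$, draw the vectors $Y(a)$ from $P(Y\in\cdot\mid A=a,Z)$, independently of each other and of $A$.

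Fix $e_{\min}>0$ and any class $\mathcal{E}$ of propensity scores bounded below by $e_{\min}$. Our model $\cM$ consists of all laws that satisfy \eqref{eq:model} and have $e\in\mathcal{E}$. The dependence among the outcomes is unrestricted. Model 2 of \cite{Smith}, with bounded outcomes and uniform positivity, is the case in which $m=2$ and $\mathcal{E}$ consists of the products $P(A_1=a_1\mid Z_1)P(A_2=a_2\mid Z_2)$. Other choices of $\mathcal{E}$ allow dependent exposures, or specify a known design.

\subsection{The existing estimators}

Put $\tilde Y_j=Y_j-\mu_j(W_j)$ and
\[
B=\sum_j \frac{c_j(A)}{e(A|Z)}\,\tilde Y_j .
\]
The augmented inverse probability weighted estimator has influence function $\varphi_1=M+B-\beta$. It is efficient in the unrestricted model \cite{Smith,ParkKang}.

In Model 2, let $\pi_j$ and $\theta_j$ denote $P(A_j=a\mid Z_j)$ and $P(A_j=a\mid Z_{3-j})$, evaluated at the observed value $a=A_j$. Then $e(A|Z)=\pi_1\pi_2$. The Model 2 estimator of \cite{Smith} has influence function
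\[
\varphi_2=M+B_2-\beta,\qquad B_2=\sum_{j=1}^2\frac{c_j(A)}{\pi_j\theta_{3-j}}\,\tilde Y_j .
\]
We write $V_1=E[\varphi_1^2]$ and $V_2=E[\varphi_2^2]$.

\subsection{The nuisance estimates and their rates}

Fix \emph{outcome features} $f_1,\dots,f_r$, which are known functions of one outcome, with $f_1(y)=y$. For each $j$, fix \emph{covariate features} $G_{j1},\dots,G_{jp}$, where $p\ge0$. Each is a known function of $Z$ and of the vector $e(\cdot|Z)$, and is Lipschitz in the latter uniformly in the former. All features take values in $[-1,1]$. The nuisance functions are $\nu=(e,\mu,q)$, where
\[
\mu_{js}(W_j)=E[f_s(Y_j)\mid W_j],\qquad q_{jt}(Z_j)=E[G_{jt}\mid Z_j].
\]
Fitted versions are truncated so that $\hat e\in[e_{\min},1]$ and $\hat\mu_{js},\hat q_{jt}\in[-1,1]$.

Let $0<\epsilon_1\le\dots\le\epsilon_r$ and $0<\delta_0\le\delta_1\le\dots\le\delta_p$ be error levels depending on $n$. We call $\hat\nu$ \emph{accurate for $P$} if, for all $j,s,t$,
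\[
\|\hat\mu_{js}-\mu_{js}\|\le\epsilon_s,\qquad \max_a\|\hat e(a|\cdot)-e(a|\cdot)\|\le\delta_0,\qquad \|\hat q_{jt}-q_{jt}\|\le\delta_t .
\]
No smoothness is assumed. The usual product-rate condition is:
\begin{itemize}
\item[\textbf{R1}:] All error levels tend to zero, and $\sqrt n\,\epsilon_1\delta_0\to0$.
\end{itemize}
The rates will enter the variance bound through the set
\[
I=\big\{(s,t):1\le s\le r,\ 1\le t\le p,\ \sqrt n\,\epsilon_s\delta_t\to0\big\}.
\]
This set is closed downward: if it contains $(s,t)$, it contains every $(s',t')$ with $1\le s'\le s$ and $1\le t'\le t$.

In the \emph{standard case}, $r=1$, the covariate features are the $2^m$ probabilities $e(a|Z)$, and $\delta_0=\dots=\delta_p$. The functions $q_{jt}$ are then the probabilities $P(A=a\mid Z_j)$, and under R1 every pair $(1,t)$ belongs to $I$. In Model 2, $e$ and $q$ are products of the propensity scores $\pi$ and $\theta$, and $\pi$ and $\theta$ are marginal sums of $e$ and $q$. The standard case with R1 therefore asks for the same three regressions and the same product rate as \cite[Section 4]{Smith}.

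\section{Efficient estimation of causal effects under rate conditions}

\subsection{The estimator}

Write $\tilde f_{js}=f_s(Y_j)-\mu_{js}(W_j)$ and $\tilde G_{jt}=G_{jt}-q_{jt}(Z_j)$. By \eqref{eq:model} and Bayes' rule,
\begin{equation}\label{eq:zero}
E[\tilde f_{js}\mid W]=0,\qquad
E\Big[\frac{\tilde G_{jt}}{e(A|Z)}\,\Big|\,A=a,Z_j\Big]=\frac{E[\tilde G_{jt}\mid Z_j]}{P(A=a\mid Z_j)}=0 .
\end{equation}
Let $\cD$ be the closed linear span in $L^2(P)$ of the control variates
\begin{equation}\label{eq:control}
\lambda(W_j)\,\frac{\tilde f_{js}\,\tilde G_{jt}}{e(A|Z)},\qquad 1\le j\le m,\quad (s,t)\in I,\quad \lambda\text{ bounded}.
\end{equation}
With $\Pi$ denoting orthogonal projection, define
\begin{equation}\label{eq:bound}
B^*=B-\Pi(B\mid\cD),\qquad \varphi^*=M+B^*-\beta,\qquad V^*(P)=E[\varphi^{*2}]=\Var(M)+\|B^*\|^2 .
\end{equation}
In the standard case of Model 2 this becomes, by Appendix C,
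\begin{equation}\label{eq:twin}
V^*=\inf_{\lambda_1,\lambda_2}E\Big[\Big\{\varphi_2+\sum_{j=1}^2\lambda_j(A,C,X_j)\Big(\frac1{\pi_{3-j}}-\frac1{\theta_{3-j}}\Big)\tilde Y_j\Big\}^2\Big].
\end{equation}
The two estimators of \cite{Smith} correspond to $\lambda_j=0$ and $\lambda_j=c_j(A)/\pi_j$.

We estimate the projection by minimizing an empirical variance, an idea found in \cite{RubinvdL}. Let $D_1,D_2,\dots$ enumerate the functions \eqref{eq:control} in which $\lambda$ is the indicator that $A$ takes a given value and $Z_j$ lies in a given dyadic cube. Their span is dense in $\cD$ for every $P$. Let $D=(D_1,\dots,D_K)^\top$, and take $D=0$ if $I$ is empty.

We use cross-fitting \cite{DML}. The groups are divided into a fixed number of folds, and each group is evaluated using nuisance functions fitted without its fold. Hats on $M,B,D$ mean that $\hat\nu$ replaces $\nu$, including inside the features $G_{jt}$. The estimator requires one ridge regression:
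\begin{equation}\label{eq:est}
\hat\gamma=\arg\min_\gamma\Big\{\Pn(\hat B-\gamma^\top\hat D)^2+\frac{|\gamma|^2}{K}\Big\},\qquad
\hat\beta=\Pn\big(\hat M+\hat B-\hat\gamma^\top\hat D\big).
\end{equation}
Put $\zeta_n=\epsilon_r+\delta_p+n^{-1/2}$, and let $\omega_n$ be the largest of $\sqrt n\,\epsilon_1\delta_0$ and the numbers $\sqrt n\,\epsilon_s\delta_t$ for $(s,t)\in I$. We choose $K=K_n$ so that
\begin{equation}\label{eq:K}
K\to\infty,\qquad K^4\zeta_n\to0,\qquad K\omega_n\to0 .
\end{equation}
Such a sequence always exists under R1. If $\zeta_n$ and $\omega_n$ are bounded by a negative power of $n$, then $K=\lceil\log n\rceil$ works. This covers the case in which all errors are $O(n^{-1/4-\varepsilon})$.

\begin{theorem}\label{thm:upper}
Let $P\in\cM$, and assume R1 and \eqref{eq:K}. Suppose that, with probability tending to one, the fit for every fold is accurate for $P$. Then
\[
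\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(O_i)+o_p(1),
\]
and $\hat V=\Pn(\hat M+\hat B-\hat\gamma^\top\hat D-\hat\beta)^2$ converges in probability to $V^*(P)$.
\end{theorem}

No model or rate is needed for the joint law of the outcomes. The estimator is also doubly robust. Drop R1 and \eqref{eq:K}, and use any set $I$ in \eqref{eq:control}. If the fits $\hat\mu$ have errors at most $\epsilon$, and the fits $\hat e,\hat q$ have errors at most $\delta$, then
\begin{equation}\label{eq:DR}
E(\hat\beta-\beta)^2=O\big\{K^2(\epsilon^2\delta^2+n^{-1})\big\}.
\end{equation}
With $K=\lceil\log n\rceil$, it follows that $\hat\beta$ is consistent if either set of fits converges at a polynomial rate, however wrong the other is.

\subsection{The lower bound}

Fix $P_0\in\cM$ and versions $\nu_0$ of its nuisance functions in the ranges given in Section 3.3. As in \cite{BKW}, we regard the fitted functions as given, here equal to $\nu_0$, and consider the laws for which they meet the stated error levels. We also localize in total variation. For $\eta>0$ and an estimator $T=T(O_1,\dots,O_n)$, let
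\begin{align*}
\cN_n(\eta)&=\big\{P\in\cM:\ d_{TV}(P,P_0)\le\eta,\ \nu_0\text{ is accurate for }P\big\},\\
\mathcal{R}_n(T,\eta)&=\sup_{P\in\cN_n(\eta)}n\,E_P\{T-\beta(P)\}^2 .
\end{align*}
The lower bound needs two more conditions.
\begin{itemize}
\item[\textbf{R2}:] For $1\le s\le r$ and $1\le t\le p$, we have $\sqrt n\,\epsilon_s\to\infty$ and $\sqrt n\,\delta_t\to\infty$, respectively. For each such pair $(s,t)$ outside $I$, $\sqrt n\,\epsilon_s\delta_t\to\infty$.
\item[\textbf{R3}:] Under $P_0$, for all $j\ne l$, the conditional law of $X_j$ given $Z_l$ almost surely has no atoms.
\end{itemize}
In the standard case with R1, condition R2 says only that the error levels are of larger order than $n^{-1/2}$. For R3 it is enough that one individual covariate is continuously distributed given the shared covariates and those of any one other member.

\begin{theorem}\label{thm:lower}
Let $P_0\in\cM$ and assume R1.
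\begin{enumerate}
\item[(a)] If R2 and R3 hold, then for every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_T\ \mathcal{R}_n(T,\eta)\ \ge\ V^*(P_0).
\]
The infimum is over all estimators, including those that depend on $P_0$.
\item[(b)] If \eqref{eq:K} holds, the estimator \eqref{eq:est} computed from the fitted functions $\nu_0$ satisfies
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathcal{R}_n(\hat\beta,\eta)\ \le\ V^*(P_0).
\]
\item[(c)] Let $m=2$. Suppose that exchanging the twins' labels preserves $P_0$ and carries $G_{1t}$ to $G_{2t}$ for each $t$, and that $c_1(a,b)=c_2(b,a)$. Then (a) and (b) remain true when $\cM$ is restricted to laws invariant under this exchange.
\end{enumerate}
\end{theorem}

Under R1--R3, $V^*$ is thus the exact local minimax variance. In the standard case, the condition on the features in (c) is met by listing the exposure patterns in the corresponding order for each twin.

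We note three consequences under these conditions. First, for given features and rates the bound does not depend on $\mathcal{E}$. It is lowered neither by conditional independence of the exposures nor by knowledge of $e$. Second, if $I$ is empty then $V^*=V_1$. So if the propensities given one twin's covariates are fitted too slowly, in the sense that $\sqrt n\,\epsilon_1\delta_1\to\infty$, the restrictions of Model 2 bring no gain. Third, faster rates help only by enlarging $I$. In the standard case the bound is the same for errors $n^{-1/3}$ as for errors $n^{-1/2}\log n$.

The idea of the proof of (a) is as follows. Perturb the law of $Y_j$ given $W_j$ and the law of $X_{-j}$ given $Z_j$, using a common sign that oscillates rapidly in $X_j$. Each perturbed law satisfies \eqref{eq:model}. The data, however, behave as if drawn from the average over the signs, which contains the product of the two perturbations and need not satisfy \eqref{eq:model}. For pairs outside $I$, the error levels allow this product to have size $n^{-1/2}$. Lemma \ref{lem:span} in Appendix B shows that these products, together with ordinary scores, are rich enough to approximate $\varphi^*$.

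\subsection{Confidence intervals}

Under the conditions of Theorem \ref{thm:upper}, and if $V^*>0$, the interval
\[
\hat\beta\pm1.96\sqrt{\hat V/n}
\]
has asymptotic coverage $95\%$. No correction for the estimation of $\gamma$ is needed. In the standard case of Model 2, this interval is asymptotically no longer than either Wald interval of \cite{Smith}.

\section{Comparison of the estimators}

\subsection{The size of the gain for twins}

\begin{proposition}\label{prop:twin}
Consider the standard case of Model 2 under R1, and write $c_j=c_j(A)$.
\begin{enumerate}
\item[(a)] We have $V^*\le\min(V_1,V_2)$. Moreover, $V^*=V_2$ if and only if, for $j=1,2$,
\[
E\Big[\frac{c_{3-j}}{\pi_{3-j}\theta_j}\Big(\frac1{\pi_{3-j}}-\frac1{\theta_{3-j}}\Big)\Cov(Y_1,Y_2\mid W)\,\Big|\,W_j\Big]=0\quad\text{almost surely}.
\]
\item[(b)] If $\Cov(Y_1,Y_2\mid W)^2\le\bar\rho^2\Var(Y_1\mid W)\Var(Y_2\mid W)$ for a constant $0\le\bar\rho<1$, then $V^*\ge(1-\bar\rho^2)V_2$.
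\item[(c)] Suppose that $X_1\ind X_2\mid C$. Suppose also that, given $W$, the outcomes have a common variance $\sigma^2$ and a correlation $\rho$, both functions of $(A,C)$ only. Put
\[
\Delta_j=\frac{\theta_j}{\pi_j}-1,\qquad \chi_j=E[\Delta_j^2\mid A,C],\qquad \kappa=c_1^2+c_2^2+2\rho c_1c_2,\qquad w=\frac{\sigma^2}{\theta_1^2\theta_2^2}.
\]
Then $\varphi^*=\varphi_2-\rho\,(c_1\Delta_1\tilde Y_2+c_2\Delta_2\tilde Y_1)/(\theta_1\theta_2)$, and
\begin{align*}
V_1&=\Var(M)+E\big[w\,\kappa(1+\chi_1)(1+\chi_2)\big],\\
V_2&=\Var(M)+E\big[w\,\{\kappa+c_1^2\chi_1+c_2^2\chi_2\}\big],\\
V^*&=\Var(M)+E\big[w\,\{\kappa+(1-\rho^2)(c_1^2\chi_1+c_2^2\chi_2)\}\big].
\end{align*}
\end{enumerate}
\end{proposition}

The terms in $\chi_j$ are the cost of weighting for individual covariates. In the setting of (c), the new estimator multiplies this cost by $1-\rho^2$.

As an example, omit $C$ and let $X_1,X_2$ be independent and uniform on $[-1,1]$. For some $0<x<1/2$, let $P(A_j=1\mid X_j)$ equal $x$ when $X_j<0$ and $1-x$ otherwise. Let $Y_1,Y_2$ be uniform signs with correlation $\rho$, independent of $W$. Then R3 holds, $M=0$, $\theta_j=1/2$, and $\chi_j=\chi=\{4x(1-x)\}^{-1}-1$. Table \ref{tab} gives the variances.

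\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Target & $V_1/4$ & $V_2/4$ & $V^*/4$\\
\hline
$\beta^{0,0}-\beta^{0,1}$ & $(1+\rho/2)(1+\chi)^2$ & $1+\rho/2+\chi$ & $1+\rho/2+(1-\rho^2)\chi$\\
at $x=0.1$, $\rho=0.8$ & 10.80 & 3.18 & 2.04\\
\hline
$\beta^{1,0}-\beta^{0,1}$ & $(1-\rho)(1+\chi)^2$ & $1-\rho+\chi$ & $1-\rho+(1-\rho^2)\chi$\\
at $x=0.1$, $\rho=0.8$ & 1.54 & 1.98 & 0.84\\
\hline
\end{tabular}
\caption{Asymptotic variances of the two estimators of \cite{Smith} and of $\hat\beta$, from Proposition \ref{prop:twin}(c).}
\label{tab}
\end{table}

Let $x\to0$, with $e_{\min}=x^2$. Then $V^*/V_2\to1-\rho^2$, so the constant in (b) is sharp. Taking $\rho$ near one as well makes $V^*/\min(V_1,V_2)$ arbitrarily small for the spillover effect.

The last row has $V_2>V_1$. Since $\varphi_1$ is an influence function in Model 2, this shows directly that $\varphi_2$ is not always the efficient influence function. The gap in \cite[Appendix B.2]{Smith} lies in the passage from the submodel with conditionally independent outcomes to Model 2. That step uses an inclusion of tangent spaces which is available only when the true law belongs to the submodel.

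\subsection{The information bound and the role of symmetry}

For every list of features and every $I$, the function $\varphi^*$ is an influence function for $\beta$ in $\cM$ in the classical sense (Appendix A.1). The information bound is therefore at most $V^*$. The next example shows that it can be strictly smaller.

Let $m\in\{2,3\}$, omit $C$, let the $X_j$ be independent and uniform on $[-1,1]$, and let $e\equiv2^{-m}$. For $y\in\{-1,1\}^m$ set
\[
P(Y=y\mid W)=2^{-m}\Big\{1+\frac18\sum_{j<l}(X_j+X_l)\,y_jy_l\Big\}.
\]
This law satisfies \eqref{eq:model} and R3. In the standard case $\cD=\{0\}$, so $V^*=V_1$.

For $m=2$, adding the feature $X_2$ for twin 1 would supply the control variate $\one(A=a)X_2Y_1$. Its inner product with $B$ is $c_2(a)/24$. If some $c_2(a)$ is nonzero, the information bound is thus strictly below $V_1$. Yet under R1 and R2, Theorem \ref{thm:lower}(a) shows that no estimator has local minimax risk below $V_1$ in the standard case.

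For $m=3$, suppose that the law is known to be invariant under relabeling. The feature $(X_2-X_3)/2$ then has regression zero on $Z_1$, so it can be added to the list without fitting anything. The control variate $\one(A=a)(X_2-X_3)Y_1$ has inner product $\{c_2(a)-c_3(a)\}/24$ with $B$. When this is nonzero for some $a$, Theorem \ref{thm:lower}(b) gives a risk below $V_1$. Symmetry can therefore help for triplets, and the restriction to $m=2$ in Theorem \ref{thm:lower}(c) cannot be removed.

\section{Discussion}

Under the covariate exclusion, the attainable variance depends on which regressions can be fitted well. With the three regressions of Smith et al., the optimal procedure modifies their weights by one function per twin, as in \eqref{eq:twin}, and remains doubly robust. Under R1--R3, a further locally uniform gain requires more information, such as additional accurate regressions or smoothness assumptions.

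Several cases are outside our results. The lower bound does not cover purely discrete individual covariates, or the critical case in which some $\sqrt n\,\epsilon_s\delta_t$ has a finite positive limit. The estimator takes $I$ as an input, and $K$ must satisfy \eqref{eq:K}; we do not address adaptation to unknown rates. Finally, all comparisons here are asymptotic, and we have not studied the choice of $K$ or of the basis at the sample sizes of typical twin studies.

\appendix

\section{Double robustness and asymptotic linearity}

In this appendix, $\lesssim$ hides constants that depend only on $m$, the coefficients $c_j(a)$, $e_{\min}$, the features and the number of folds. In particular, they do not depend on $P$, $n$ or $K$.

\subsection{Bias}

Hold $\hat\nu$ fixed, and abbreviate $e(A|Z)$ to $e$. Let $D_k$ have the form \eqref{eq:control}. Conditioning on $W$ and using \eqref{eq:zero} gives
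\begin{align}
E[\hat M+\hat B]-\beta&=\sum_jE\Big[c_j(A)(\mu_j-\hat\mu_j)\Big(\frac1{\hat e}-\frac1e\Big)\Big],\label{eq:bias1}\\
E[\hat D_k]&=E\Big[\lambda\,(\mu_{js}-\hat\mu_{js})\Big(\frac{\hat G_{jt}-\hat q_{jt}}{\hat e}-\frac{G_{jt}-q_{jt}}{e}\Big)\Big].\label{eq:bias2}
\end{align}
Suppose that $\hat\nu$ is accurate. By Cauchy--Schwarz, the Lipschitz condition and $\delta_0\le\delta_t$, these two quantities are $\lesssim\epsilon_1\delta_0$ and $\lesssim\epsilon_s\delta_t$ in absolute value. The functions $M,B,D_k$ and their fitted versions are uniformly bounded, and
\begin{equation}\label{eq:L2}
\|\hat M-M\|+\|\hat B-B\|+\max_k\|\hat D_k-D_k\|\lesssim\zeta_n .
\end{equation}

\emph{Proof of \eqref{eq:DR}.} Comparing the criterion in \eqref{eq:est} at $\hat\gamma$ and at $0$ gives $|\hat\gamma|^2\lesssim K$. Within each fold, condition on the data used for its fit, and split the second moment of the fold sum into squared bias and variance. By \eqref{eq:bias1} and \eqref{eq:bias2}, $\Pn(\hat M+\hat B)-\beta$ and each $\Pn\hat D_k$ have second moment $\lesssim\epsilon^2\delta^2+n^{-1}$. Cauchy--Schwarz now gives \eqref{eq:DR}.

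\emph{$\varphi^*$ is an influence function.} Let $P$ and $P'$ have Hellinger distance $d_H=\|\sqrt{dP}-\sqrt{dP'}\|_2$. Let $|F|\le1$, let $\phi$ and $\phi'$ be its regressions on some set of variables under the two laws, with values in $[-1,1]$, and put $u=\phi'-\phi$. Then
\[
\|u\|_{P'}^2=\int u\,(F-\phi)\,d(P'-P)\le2d_H\big(\|u\|_{P'}+\|u\|_P\big)\le4d_H\big(\|u\|_{P'}+d_H\big),
\]
so $\|u\|_{P'}\lesssim d_H$. Hence, along a regular parametric submodel $P_\tau$ of $\cM$ through $P$, the functions $\nu(P)$ have errors $O(\tau)$ under $P_\tau$. Let $\psi=M+B-\gamma^\top D$ be computed at $P$, for any fixed $K$ and $\gamma$. Applying \eqref{eq:bias1} and \eqref{eq:bias2} under $P_\tau$ gives $\beta(P_\tau)=E_{P_\tau}[\psi]+O(\tau^2)$. As $\psi$ is bounded, $\psi-\beta$ is an influence function. So is $\varphi^*$, which is an $L^2$ limit of such functions.

\subsection{Proof of Theorem \ref{thm:upper}}

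Replace the fit for a fold by the true $\nu$ whenever it is inaccurate. This changes $\hat\beta$ and $\hat V$ with probability tending to zero, and the modified fit still uses no data from that fold. We may therefore assume that the fits are always accurate. Conditioning fold by fold as above, \eqref{eq:bias1}--\eqref{eq:L2} give
\begin{equation}\label{eq:fold}
nE\big\{\Pn(\hat M+\hat B-M-B)\big\}^2+\max_k\,nE\big\{\Pn(\hat D_k-D_k)\big\}^2\lesssim\omega_n^2+\zeta_n^2 .
\end{equation}

Let $\Sigma=E[DD^\top]$, $b=E[DB]$, $\hat\Sigma=\Pn\hat D\hat D^\top$ and $\hat b=\Pn\hat D\hat B$. By boundedness and \eqref{eq:L2}, every entry of $\hat\Sigma-\Sigma$ and of $\hat b-b$ has second moment $\lesssim\zeta_n^2$. Let $\gamma_K$ minimize $\|B-\gamma^\top D\|^2+|\gamma|^2/K$, so that $|\gamma_K|^2\lesssim K$. The normal equations give
\[
\hat\gamma-\gamma_K=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}\big\{(\hat b-b)-(\hat\Sigma-\Sigma)\gamma_K\big\}.
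\]
The inverse has operator norm at most $K$. Since also $|\hat\gamma-\gamma_K|^2\lesssim K$, we obtain
\begin{equation}\label{eq:gamma}
E|\hat\gamma-\gamma_K|^2\lesssim K^5\zeta_n^2,\qquad E|\hat\gamma-\gamma_K|^4\lesssim K^6\zeta_n^2 .
\end{equation}

Put $\psi_K=M+B-\gamma_K^\top D-\beta$. Then
\[
\hat\beta-\beta-\Pn\psi_K=\Pn(\hat M+\hat B-M-B)-\hat\gamma^\top\Pn(\hat D-D)-(\hat\gamma-\gamma_K)^\top\Pn D .
\]
The $D_k$ are bounded and centered, so $E|\sqrt n\,\Pn D|^4\lesssim K^2$. Using \eqref{eq:fold}, \eqref{eq:gamma}, Cauchy--Schwarz and \eqref{eq:K},
\begin{equation}\label{eq:rem}
nE(\hat\beta-\beta-\Pn\psi_K)^2\lesssim K^2(\omega_n^2+\zeta_n^2)+K^4\zeta_n\longrightarrow0 .
\end{equation}

Both $B$ and $D$ have conditional mean zero given $W$, and so are uncorrelated with $M$. For any fixed finite vector $\gamma_0$, padded with zeros, the definition of $\gamma_K$ therefore gives, for large $K$,
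\begin{equation}\label{eq:oracle}
E[\psi_K^2]\le\Var(M+B-\gamma_0^\top D)+|\gamma_0|^2/K .
\end{equation}
The span of the $D_k$ is dense in $\cD$, so $E[\psi_K^2]\to V^*$. By Pythagoras, $\|\psi_K-\varphi^*\|^2=E[\psi_K^2]-V^*\to0$. Together with \eqref{eq:rem}, this proves the expansion.

Finally, by \eqref{eq:L2} and \eqref{eq:gamma},
\[
E\,\Pn\big(\hat M+\hat B-\hat\gamma^\top\hat D-\hat\beta-\varphi^*\big)^2\lesssim K^6\zeta_n^2+E(\hat\beta-\beta)^2+\|\psi_K-\varphi^*\|^2\longrightarrow0 .
\]
Since $\Pn\varphi^{*2}\to V^*$ in probability, the same is true of $\hat V$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

The bound \eqref{eq:rem} is uniform over $P\in\cN_n(\eta)$, and \eqref{eq:oracle} holds for each such $P$. Fix $\gamma_0$, and let $\psi^P$ denote $M+B-\gamma_0^\top D$ computed from $\nu(P)$. By \eqref{eq:L2}, $\|\psi^P-\psi^{P_0}\|_{L^2(P)}=O(\zeta_n)$. Since $\psi^{P_0}$ is bounded, its variances under $P$ and $P_0$ differ by $O(\eta)$. The constants here depend on $\gamma_0$ but not on $P$. Thus
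\[
\limsup_n\mathcal{R}_n(\hat\beta,\eta)\le\Var_{P_0}(\psi^{P_0})+O(\eta).
\]
Let $\eta\downarrow0$, and then take the infimum over $\gamma_0$. \qed

\section{The lower bound}

Here we prove parts (a) and (c) of Theorem \ref{thm:lower}. The risk increases with $\eta$, so we may take $\eta<1$.

\subsection{A change of base law}

Let $Q$ be the law under which each $(Y_j,W)$ is distributed as under $P_0$, and the outcomes are independent given $W$. Fix $0<\alpha\le\eta/2$ and put
\[
P=(1-\alpha)P_0+\alpha Q .
\]
Then $P\in\cM$ and $d_{TV}(P,P_0)\le\eta/2$. The laws $P$ and $P_0$ have the same nuisance functions, the same $\beta$ and the same $\Var(M)$. For any finite sum $U$ of control variates \eqref{eq:control}, we have $E_P(B-U)^2\ge(1-\alpha)E_{P_0}(B-U)^2$. Hence $V^*(P)\ge(1-\alpha)V^*(P_0)$. Since $\alpha$ can be arbitrarily small, it suffices to prove the lower bound $V^*(P)$. From now on, expectations, $\cD$ and $B^*$ refer to $P$.

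The purpose of this change is that $R=dQ/dP$ exists and is at most $1/\alpha$. If $u(Y_j,W)$ is bounded and $E[u\mid W]=0$, then
\begin{equation}\label{eq:lift}
E[Ru\mid Y_j,W]=u,\qquad E[Ru\mid Y_l,W]=0\quad(l\ne j).
\end{equation}
Indeed, for bounded $\phi(Y_l,W)$ we have $E[Ru\phi]=E_Q[u\phi]$, which equals $E[u\phi]$ if $l=j$ and vanishes otherwise. Multiplication by $R$ thus lets us perturb the conditional law of one outcome while keeping that of each other outcome fixed.

\subsection{The available directions}

Let $\cH=\{U\in L^2(P):E[U\mid W]=0\}$. Let $\cS_0$ consist of the bounded $S\in\cH$ such that, for each $j$, $E[S\mid Y_j,W]$ is a function of $(Y_j,W_j)$. For $1\le s\le r+1$ and $1\le t\le p+1$, define
\begin{align*}
\cH_{js}&=\big\{\text{bounded }h(Y_j,W_j):\ E[h\mid W_j]=0,\ E[h\tilde f_{js'}\mid W_j]=0\text{ for }s'<s\big\},\\
\cG_{jt}&=\big\{\text{bounded }g(Z):\ E[g\mid Z_j]=0,\ E[g\tilde G_{jt'}\mid Z_j]=0\text{ for }t'<t\big\}.
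\end{align*}
Let $\cS\subseteq\cH$ be the linear span of $\cS_0$ and of the products
\[
Rhg,\qquad 1\le j\le m,\quad h\in\cH_{js},\quad g\in\cG_{jt},\quad (s,t)\notin I .
\]
Here every pair with $s=r+1$ or $t=p+1$ counts as outside $I$.

\begin{lemma}\label{lem:span}
If $U\in\cH$ is orthogonal to $\cS$, then $U\in\cD$. Consequently $B^*$ lies in the closure of $\cS$.
\end{lemma}

\begin{proof}
The second statement follows from the first by taking orthogonal complements in $\cH$. We prove the first in three steps.

\emph{Step 1: $U$ is additive in the outcomes.} Put $U_j=E[RU\mid Y_j,W]-E[RU\mid W]$. For bounded $u(Y_j,W)$ with $E[u\mid W]=0$, we have
\begin{equation}\label{eq:dual}
E[U_ju]=E[URu].
\end{equation}
Take any bounded $S\in\cH$, and let $S_j=E[S\mid Y_j,W]$. By \eqref{eq:lift}, $S-R\sum_jS_j$ has conditional mean zero given $(Y_l,W)$ for every $l$, so it lies in $\cS_0$. Therefore
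\[
E[US]=\sum_jE[URS_j]=\sum_jE[U_jS_j]=\sum_jE[U_jS].
\]
Bounded functions are dense in $\cH$, so $U=\sum_jU_j$. It remains to show that each $U_j$ belongs to $\cD$. Fix $j$.

\emph{Step 2: a change of measure.} Let $dP'=dP/\{2^me(A|Z)\}$, with expectation $E'$. The $L^2$ norms of $P$ and $P'$ are equivalent. Under $P'$, $A$ is uniform and independent of $Z$, while the law of $Z$ and the law of the outcomes given $W$ are unchanged. Given $W_j$, the variables $Y_j$ and $X_{-j}$ are therefore independent under $P'$, with laws $P(Y_j\in\cdot\mid W_j)$ and $P(X_{-j}\in\cdot\mid Z_j)$.

Put $F=e(A|Z)U_j$, so that $E'[F\phi]=2^{-m}E[U_j\phi]$ for all $\phi\in L^2$. In $L^2(P')$, the function $F$ is orthogonal to:
\begin{enumerate}
\item[(i)] functions of $W$, because $E[U_j\mid W]=0$;
\item[(ii)] every $h\in\cH_{j1}$, by \eqref{eq:dual}, because $Rh\in\cS_0$ by \eqref{eq:lift};
\item[(iii)] every $hg$ with $h\in\cH_{js}$, $g\in\cG_{jt}$ and $(s,t)\notin I$, again by \eqref{eq:dual}.
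\end{enumerate}

\emph{Step 3: expansion of $F$.} Apply the Gram--Schmidt procedure to $1,\tilde f_{j1},\dots,\tilde f_{jr}$ conditionally on $W_j$, obtaining $h_0=1,h_1,\dots,h_r$. Where a residual has conditional norm zero, set the corresponding function to zero. In the same way, conditionally on $Z_j$, obtain $g_0=1,g_1,\dots,g_p$ from $1,\tilde G_{j1},\dots,\tilde G_{jp}$.

For $s\ge1$, $h_s$ is a combination of $\tilde f_{j1},\dots,\tilde f_{js}$ whose coefficients are finite measurable functions of $W_j$. The analogous statement holds for $g_t$, with coefficients depending on $Z_j$. Let $\Omega'_N$ be the event that all coefficients of the $g_t$ are at most $N$ in absolute value. Let $\Omega_N\subseteq\Omega'_N$ be the event that this also holds for the $h_s$. These events are determined by $Z_j$ and $W_j$ respectively, and $P(\Omega_N)\uparrow1$.

Take bounded functions $u(Y_j,W_j)$ and $v(Z)$. Write $u=\sum_{s=0}^{r+1}u_s$ and $v=\sum_{t=0}^{p+1}v_t$, where
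\[
u_s=E[uh_s\mid W_j]\,h_s\quad(s\le r),\qquad v_t=E[vg_t\mid Z_j]\,g_t\quad(t\le p),
\]
and $u_{r+1},v_{p+1}$ are the remainders. For $s,t\ge1$ we have $\one_{\Omega_N}u_s\in\cH_{js}$ and $\one_{\Omega'_N}v_t\in\cG_{jt}$. Hence $E'[F\one_{\Omega_N}u_sv_t]$ vanishes if $s=0$, by (i); if $s\ge1$ and $t=0$, by (ii); and if $s,t\ge1$ and $(s,t)\notin I$, by (iii). By the conditional independence in Step 2,
\[
E'[F\one_{\Omega_N}uv]=\sum_{(s,t)\in I}E'[F\one_{\Omega_N}u_sv_t]=E'[F_Nuv],
\qquad
F_N=\one_{\Omega_N}\sum_{(s,t)\in I}E'[Fh_sg_t\mid W_j]\,h_sg_t .
\]
The products $uv$ span a dense subspace of the square-integrable functions of $(Y_j,W)$, so $F\one_{\Omega_N}=F_N$.

Because $I$ is closed downward, $F_N=\sum_{(s,t)\in I}\lambda_{st}(W_j)\tilde f_{js}\tilde G_{jt}$ for some square-integrable $\lambda_{st}$. Truncating these functions shows that $U_j\one_{\Omega_N}=F_N/e(A|Z)$ belongs to $\cD$. Letting $N\to\infty$ gives $U_j\in\cD$.
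\end{proof}

\subsection{Laws in the neighborhood}

Fix a bounded function of the form
\begin{equation}\label{eq:S}
S=(M-\beta)+S_0+\sum_{\ell=1}^LRh_\ell g_\ell,
\end{equation}
where $S_0\in\cS_0$, $h_\ell\in\cH_{j_\ell s_\ell}$, $g_\ell\in\cG_{j_\ell t_\ell}$ and $(s_\ell,t_\ell)\notin I$. By Lemma \ref{lem:span}, such functions approximate $\varphi^*$ in $L^2(P)$.

Set $\epsilon_{r+1}=\delta_{p+1}=1$. With this convention, R2 gives $\sqrt n\,\epsilon_{s_\ell}\delta_{t_\ell}\to\infty$ for every $\ell$. Fix $H>0$, and for $|\tau|\le H/\sqrt n$ put
\[
u_\ell=u_0\,\delta_{t_\ell},\qquad v_\ell=\tau/u_\ell .
\]
Here $u_0>0$ is a small constant, depending on $S$ and $\eta$ but not on $n$. Uniformly in $\tau$, we have $v_\ell=o(\epsilon_{s_\ell})$ and $\tau=o(\min\{\epsilon_1,\delta_1\})$.

Partition $\mathbb{R}^d$ into dyadic cubes of side $2^{-N}$. Let $\xi_1,\dots,\xi_L$ be random functions that are constant on cubes, with values that are independent uniform signs. Write $E_\xi$ for expectation over these signs. Define $P_{\tau,\xi}$ by its density $p_{\tau,\xi}=(1+\Phi)(1+\Psi)$ with respect to $P$, where
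\[
\Phi=\tau(M-\beta)+\sum_\ell u_\ell\,\xi_\ell(X_{j_\ell})\,g_\ell,\qquad
\Psi=\tau S_0+\sum_\ell v_\ell\,\xi_\ell(X_{j_\ell})\,Rh_\ell .
\]

\begin{lemma}\label{lem:member}
If $u_0$ is small enough, then for all large $n$ and every $|\tau|\le H/\sqrt n$ the following hold. Every $P_{\tau,\xi}$ lies in $\cM$ and has propensity score $e$. As $N\to\infty$, the probability over $\xi$ that $P_{\tau,\xi}\in\cN_n(\eta)$ tends to one.
\end{lemma}

\begin{proof}
\emph{Membership in the model.} For small $u_0$ and large $n$, we have $|\Phi|,|\Psi|\le\eta/6$. The function $\Phi$ depends only on $Z$ and has mean zero, and $E[\Psi\mid W]=0$. So $P_{\tau,\xi}$ is a probability law with propensity score $e$, and its covariate features are the same functions of $Z$ as under $P$. It is within $\eta/2$ of $P$ in total variation, and hence within $\eta$ of $P_0$. By \eqref{eq:lift}, the conditional law of $Y_j$ given $W$ is multiplied by
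\begin{equation}\label{eq:marg}
1+\tau E[S_0\mid Y_j,W]+\sum_{\ell:\,j_\ell=j}v_\ell\,\xi_\ell(X_j)\,h_\ell .
\end{equation}
This is a function of $(Y_j,W_j)$, so \eqref{eq:model} holds.

\emph{The outcome regressions.} In \eqref{eq:marg}, term $\ell$ does not change $\mu_{js}$ if $s<s_\ell$. Otherwise it changes $\mu_{js}$ by $O(|v_\ell|)=o(\epsilon_{s_\ell})=o(\epsilon_s)$. The term in $S_0$ changes it by $O(|\tau|)=o(\epsilon_s)$. For large $n$, the total change is at most $\epsilon_s$, whatever $N$ and $\xi$.

\emph{The covariate regressions.} The change in $q_{jt}$ is
\[
\frac{E[\Phi\tilde G_{jt}\mid Z_j]}{1+E[\Phi\mid Z_j]},
\]
and the denominator is at least $1/2$. Consider the terms of $\Phi$ in the numerator. The first contributes $O(|\tau|)=o(\delta_t)$. A term with $j_\ell=j$ contributes $u_\ell\xi_\ell(X_j)E[g_\ell\tilde G_{jt}\mid Z_j]$, which is zero if $t<t_\ell$ and is $O(u_0\delta_t)$ otherwise. For small $u_0$ and large $n$, these terms together change $q_{jt}$ by at most $\delta_t/2$.

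For a term with $j_\ell\ne j$, independence of the signs gives
\[
E_\xi\big\|E[\xi_\ell(X_{j_\ell})g_\ell\tilde G_{jt}\mid Z_j]\big\|^2\le4\|g_\ell\|_\infty^2\,E\sum_{\text{cubes }J}P(X_{j_\ell}\in J\mid Z_j)^2 .
\]
The last expectation is the probability that two conditionally independent copies of $X_{j_\ell}$ given $Z_j$ fall in the same cube. As $N\to\infty$ it decreases to the probability that they coincide, which is zero by R3. Since $p_{\tau,\xi}\le2$, Markov's inequality shows that these terms together have $L^2(P_{\tau,\xi})$ norm at most $\delta_t/2$ with probability tending to one.
\end{proof}

\subsection{Averaging over the signs}

Since $u_\ell v_\ell=\tau$, averaging $(1+\Phi)(1+\Psi)$ over $L$ independent signs gives the density
\[
\bar p_\tau=1+\tau S+\tau^2(M-\beta)S_0 .
\]
Let $\bar E_\tau$ denote expectation for independent observations from this density, and put
\[
\bar\beta(\tau)=E[(M+B)\,\bar p_\tau].
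\]

Fix a large $n$ and $|\tau|\le H/\sqrt n$, and let $N\to\infty$. Consider any fixed number $k$ of groups. If their $km$ individual covariate vectors lie in distinct cubes, all the signs involved are independent, and $E_\xi\prod_{i\le k}p_{\tau,\xi}(O_i)=\prod_{i\le k}\bar p_\tau(O_i)$. By R3, these vectors are almost surely distinct, both within and between groups. The densities are bounded, so dominated convergence gives
\begin{equation}\label{eq:mix}
\int\Big|E_\xi\prod_{i\le k}p_{\tau,\xi}(O_i)-\prod_{i\le k}\bar p_\tau(O_i)\Big|\,dP^{\otimes k}\longrightarrow0 .
\end{equation}

The propensity score is unchanged, so \eqref{eq:bias1}, applied under $P_{\tau,\xi}$, gives the exact identity
\[
\beta(P_{\tau,\xi})=E[(M+B)\,p_{\tau,\xi}].
\]
By \eqref{eq:mix} with $k=1$ and $k=2$, the first two moments of $\beta(P_{\tau,\xi})$ over $\xi$ tend to $\bar\beta(\tau)$ and $\bar\beta(\tau)^2$. Thus $\beta(P_{\tau,\xi})\to\bar\beta(\tau)$ in mean square.

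Let $T$ be any estimator. Truncating it at $\pm\sum_{j,a}|c_j(a)|$ does not increase its risk on $\cM$, so we may take the loss to be bounded. By Lemma \ref{lem:member}, the convergence just shown, and \eqref{eq:mix} with $k=n$,
\begin{equation}\label{eq:reduce}
\mathcal{R}_n(T,\eta)\ge\lim_{N\to\infty}nE_\xi\Big[\one\{P_{\tau,\xi}\in\cN_n(\eta)\}\,E_{P_{\tau,\xi}}\{T-\beta(P_{\tau,\xi})\}^2\Big]=n\bar E_\tau\{T-\bar\beta(\tau)\}^2 .
\end{equation}

We now use the van Trees inequality \cite{GillLevit}. For a smooth family with Fisher information $\mathcal{I}(\tau)$, and an absolutely continuous prior density $w$ that vanishes at the endpoints of its interval, it states that
\[
\int\bar E_\tau\{T-\bar\beta(\tau)\}^2w(\tau)\,d\tau\ge\frac{\big(\int\bar\beta'w\big)^2}{n\int\mathcal{I}w+\int (w')^2/w}.
\]
Its regularity conditions hold here, because $\bar p_\tau$ is a polynomial in $\tau$ with bounded coefficients and is bounded away from zero for small $\tau$. Take $w(\tau)$ proportional to $\cos^2\{\pi\sqrt n\,\tau/(2H)\}$ on $|\tau|\le H/\sqrt n$, so that $\int(w')^2/w=\pi^2n/H^2$. As $\tau\to0$, we have $\mathcal{I}(\tau)\to E[S^2]$ and $\bar\beta'(\tau)\to E[(M+B)S]$. With \eqref{eq:reduce}, this yields
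\[
\liminf_n\inf_T\mathcal{R}_n(T,\eta)\ge\frac{\{E[(M+B)S]\}^2}{E[S^2]+\pi^2/H^2}.
\]
Let $S\to\varphi^*$ in $L^2(P)$, and then $H\to\infty$. Since $E[(M+B)\varphi^*]=E[\varphi^{*2}]=V^*(P)$, the right side tends to $V^*(P)$. This proves Theorem \ref{thm:lower}(a). \qed

\subsection{Symmetry between twins}

Restricting the model can only reduce the risk, so part (b) persists. For part (a), we check that the laws $P_{\tau,\xi}$ can be chosen invariant.

Write $U^\dagger$ for the function $U$ evaluated after exchanging the labels. Under the hypotheses of (c), $Q$ and $P$ are invariant, so $U\mapsto U^\dagger$ is an isometry of $L^2(P)$. It fixes $M$, $B$ and $R$, and preserves $\cD$ and $\cS_0$. It exchanges $\cH_{1s}$ with $\cH_{2s}$, and $\cG_{1t}$ with $\cG_{2t}$. Hence it fixes $\varphi^*$, and $(S+S^\dagger)/2$ is at least as close to $\varphi^*$ as $S$ is.

We may therefore assume in \eqref{eq:S} that $S_0$ is invariant and that the terms come in pairs $(h_\ell,g_\ell)$ and $(h_\ell^\dagger,g_\ell^\dagger)$, with the same $(s_\ell,t_\ell)$ and opposite $j_\ell$. Give both terms of a pair the same random function $\xi_\ell$. Then $\Phi$ and $\Psi$, and so every $P_{\tau,\xi}$, are invariant.

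The proof of Lemma \ref{lem:member} treats the terms one at a time, and is unaffected. In the proof of \eqref{eq:mix}, the two terms of a pair evaluate $\xi_\ell$ at $X_1$ and at $X_2$. These lie in distinct cubes on the event considered there, so the signs involved are still independent. The rest of the argument is unchanged. \qed

\section{Calculations for twins}

Consider the standard case of Model 2, and put $\Gamma_j=1/\pi_{3-j}-1/\theta_{3-j}$. For the feature $G=e(a|Z)$, the centered version for twin $j$ is
\[
\tilde G=P(A_j=a_j\mid Z_j)\big\{P(A_{3-j}=a_{3-j}\mid Z_{3-j})-P(A_{3-j}=a_{3-j}\mid Z_j)\big\}.
\]
The exposure is binary, so the expression in braces is $\pm(\pi_{3-j}-\theta_{3-j})$, with the sign determined by $A_{3-j}$. Hence $\tilde G/e(A|Z)$ equals $\Gamma_j$ times a function of $W_j$ whose absolute value is bounded above and away from zero. It follows that $\cD$ is the closure of the set of functions $\sum_j\lambda_j(W_j)\Gamma_j\tilde Y_j$ with $\lambda_j$ bounded, and that $E[\Gamma_j\mid W_j]=0$. Moreover,
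\[
B-B_2=\sum_j\frac{c_j}{\pi_j}\,\Gamma_j\tilde Y_j\in\cD .
\]
Thus $B^*=B_2-\Pi(B_2\mid\cD)$, which proves \eqref{eq:twin}.

\begin{proof}[Proof of Proposition \ref{prop:twin}]
(a) The inequality follows from \eqref{eq:bound} and \eqref{eq:twin}. We have $V^*=V_2$ exactly when $B_2\perp\cD$, that is, when $E[B_2\Gamma_j\tilde Y_j\mid W_j]=0$ for $j=1,2$. Now
\[
E[B_2\tilde Y_j\mid W]=\frac{c_j}{\pi_j\theta_{3-j}}\Var(Y_j\mid W_j)+\frac{c_{3-j}}{\pi_{3-j}\theta_j}\Cov(Y_1,Y_2\mid W).
\]
The first term is a function of $W_j$, and it drops out because $E[\Gamma_j\mid W_j]=0$.

(b) The argument is that of Wielandt's inequality. For $U=w_1(W)\tilde Y_1+w_2(W)\tilde Y_2$, put $\|U\|_0^2=\sum_jE[w_j^2\tilde Y_j^2]$. The hypothesis gives
\[
(1-\bar\rho)\|U\|_0^2\le\|U\|^2\le(1+\bar\rho)\|U\|_0^2 .
\]
Let $U=\sum_j\lambda_j(W_j)\Gamma_j\tilde Y_j$. As in (a), $B_2$ and $U$ are orthogonal for $\|\cdot\|_0$. If both are nonzero, rescale them to functions $B_2'$ and $U'$ with unit $L^2(P)$ norm and inner product $z\ge0$. Then
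\[
2+2z\le(1+\bar\rho)\|B_2'+U'\|_0^2=(1+\bar\rho)\|B_2'-U'\|_0^2\le\frac{1+\bar\rho}{1-\bar\rho}\,(2-2z),
\]
so $z\le\bar\rho$. Hence $\|\Pi(B_2\mid\cD)\|\le\bar\rho\|B_2\|$, and
\[
V^*\ge\Var(M)+(1-\bar\rho^2)\|B_2\|^2\ge(1-\bar\rho^2)V_2 .
\]

(c) Here $\theta_1$ and $\theta_2$ depend only on $(A,C)$. Given $(A,C)$, the covariates $X_1$ and $X_2$ remain independent, because $e$ factorizes. So $\Delta_1$ and $\Delta_2$ are conditionally independent, and each has conditional mean zero. We have
\[
\theta_1\theta_2B=(1+\Delta_1)(1+\Delta_2)(c_1\tilde Y_1+c_2\tilde Y_2),\qquad
\theta_1\theta_2B_2=\sum_jc_j(1+\Delta_j)\tilde Y_j .
\]
Define $B'$ by
\[
\theta_1\theta_2B'=c_1\tilde Y_1+c_2\tilde Y_2+c_1\Delta_1(\tilde Y_1-\rho\tilde Y_2)+c_2\Delta_2(\tilde Y_2-\rho\tilde Y_1).
\]
Since $\Delta_{3-j}=\theta_{3-j}\Gamma_j$, the difference $B'-B_2$ lies in $\cD$. Also,
\[
E[B'\tilde Y_j\mid W]=\frac{\sigma^2}{\theta_1\theta_2}\big\{c_j+\rho c_{3-j}+(1-\rho^2)c_j\Delta_j\big\}
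\]
is a function of $W_j$, so $B'\perp\cD$. Therefore $B'=B^*$, which gives the stated form of $\varphi^*$. The three variances follow on squaring the expressions for $B$, $B_2$ and $B'$, and conditioning first on $W$ and then on $(A,C)$.
\end{proof}

\end{document}
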